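\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\diag}{\operatorname{diag}}

\title{The number of response categories limits the discovery of predictive biomarkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical penalized regression handles continuous, categorical and time-to-event responses in the same way when it searches for predictive biomarkers. We show that their statistical limits differ. We study a trial with $n$ patients per arm, $d$ independent standard Gaussian covariates and coefficients of bounded norm. Besides the biomarker under study, at most $s$ covariates are prognostic and at most $m$ of these are predictive. Suppose that the response is multinomial logistic, with intercepts and a fixed number $K$ of categories, that $s\le d^{\kappa}$ for some $\kappa<1/2$, and that $s\log d\le n^{3/4}$. We prove that the smallest predictive effect that can be detected uniformly has order
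\[
\frac1{\sqrt n}\bigg\{1+\Big(\frac{s\log d}{\sqrt n}\Big)^{\frac{2K-3}{2K-2}}+\Big(\frac{m\log d}{\sqrt n}\Big)^{\frac{2K-2}{2K-1}}\bigg\}.
\]
The minimax estimation rate is the same expression with $m$ replaced by $s$. Without sparsity and with $d\ge n^2$, neither rate can be faster than $n^{-1/(2K)}$. In contrast, root-$n$ estimation is possible in every dimension and without sparsity for a continuous response, and for a Cox model with complete follow-up at two separated times.
\end{abstract}

\section{Introduction}\label{sec:intro}

A subgroup analysis asks which patients gain most from a treatment. It rests on the distinction between \emph{prognostic} biomarkers, which enter a regression model as main effects, and \emph{predictive} biomarkers, which enter as interactions with the treatment. In a genomic study, the predictive effect of one gene must be separated from the effects of many others, which may be too weak to be found individually.

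As an example, take a randomized trial that records tumor size, a tumor response in four categories, and survival time. If the genes are independent, one might expect the other genes to be harmless for all three endpoints. In a linear model they are. In logistic and Cox models, however, omitting an independent covariate distorts the remaining coefficients \citep{lee,gail}, and unequal distortion in two groups looks like an interaction \citep{allison}. A gene that is too weak to be found acts like an omitted covariate, even though it was measured. The question is how much of this distortion the data allow one to undo.

Penalized methods for interactions often impose the hierarchy
\begin{equation}\label{hier}
\text{predictive effect}\ne0\ \Longrightarrow\ \text{prognostic effect}\ne0
\end{equation}
\citep{bien,lim}. \citet{ma} built an overlapped group penalty for \eqref{hier} and applied it to the linear, multinomial logistic and Cox models. They derived a root-$n$ limit for the linear model with a fixed number $d$ of genes, conjectured an extension to exponential families, and noted that growing $d$ would be preferable. We ask how far a root-$n$ guarantee can be carried in both directions at once, by any method. We use the design of their simulations, with independent standard Gaussian genes.

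Much is known about a single coefficient in a high-dimensional model with $s$ active covariates. In linear regression the optimal length of a confidence interval is $n^{-1/2}+s\log d/n$ when the design covariance is unknown \citep{caiguo}, while a known covariance permits the rate $n^{-1/2}$ without sparsity \citep{bradic}. Debiasing extends to generalized linear models, with a remainder of order $s\log d/n$ up to logarithms \citep{vdg,cgm}, and to multinomial regression \citep{tian}. For a known Gaussian design, \citet{chen} obtain root-$n$ moment estimators in generalized linear models when $d$ is proportional to $n$. None of these results determines the effect of the number of categories, or separates the roles of prognostic and predictive sparsity.

In this paper the coefficients have bounded norm and the number $K$ of categories is fixed. Apart from the gene under study, at most $s$ genes are prognostic and at most $m$ are predictive. Put $\nu_s=s\log d/\sqrt n$ and $\nu_m=m\log d/\sqrt n$. For a categorical response with $s\le d^\kappa$, $\kappa<1/2$, and $s\log d\le n^{3/4}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax rates for one predictive effect are
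\begin{align}
\text{estimation:}\quad& n^{-1/2}\Big\{1+\nu_s^{\frac{2K-2}{2K-1}}\Big\},\label{rateE}\\
\text{testing against zero:}\quad& n^{-1/2}\Big\{1+\nu_s^{\frac{2K-3}{2K-2}}+\nu_m^{\frac{2K-2}{2K-1}}\Big\}.\label{rateT}
\end{align}
Thus the root-$n$ rate is lost as soon as $s\log d\gg\sqrt n$. This happens although the model is correct, the hierarchy holds and the covariate law is known, and it happens even if no other gene is predictive. Beyond that point both rates improve on the debiasing bound $n^{-1/2}(1+\nu_s)$, and each extra category reduces the improvement. Testing can be strictly easier than estimation.

Without sparsity and with $d\ge n^2$, we prove the lower bound $n^{-1/(2K)}$, which we do not claim to be sharp. For the four-category endpoint above, this rules out any rate faster than $n^{-1/8}$. The other two endpoints allow the rate $n^{-1/2}$ for every $d$, provided that survival status is known at two separated times (Theorem~\ref{thm:cox}).

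The exponents measure how closely a linear combination of $K$ category probabilities can follow a straight line. Our least favorable models use the zeros of the Hermite polynomial for one arm and those of the Laguerre polynomial for two arms. The upper bounds use Hermite interpolation. The order $2K-1$ is familiar from finite mixtures \citep{hk}, where \citet{wy} use Gauss quadrature and interpolation, and we borrow those tools. \citet{yw} study another high-order degeneracy, in logistic regression with measurement error. Hiding a signal on a random support is a standard device \citep{itv}.

Section~\ref{sec:method} sets out the models and a bias correction algorithm. Section~\ref{sec:asym} proves the upper and lower bounds. Section~\ref{sec:disc} discusses their scope.

\section{Methodology}\label{sec:method}

\subsection{Notation}

There are $n\ge4$ independent patients in each arm $t=\pm1$, with covariates $x\sim N(0,I_d)$ and $d\ge2$. The linear predictor is
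\[
\psi_t(x)=\alpha+t\tau+\sum_{j=1}^d x_j(\beta_j+t\gamma_j)=a_t+\Theta_t^\top x,
\]
where $\beta_j$ is the prognostic effect of gene $j$ and $\gamma_j$ is its predictive effect. The $j$th row of $\Theta_t$ is $\theta_{t,j}=\beta_j+t\gamma_j$. Gene~1 is under study. We write $b_t=\theta_{t,1}$, so that $\gamma_1=(b_+-b_-)/2$.

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_q$ is the $L^q$ norm under the law of $x$. The vectors $e_1,e_2,\dots$ form the standard basis. Logarithms and powers of vectors are taken coordinatewise. Throughout,
\begin{equation}\label{bounded}
|a_t|^2+|\Theta_t|^2\le L^2,\qquad t=\pm1.
\end{equation}
We fix an error probability $\epsilon\in(0,1/2)$ and an exponent $\kappa\in(0,1/2)$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K,L,\epsilon,\kappa$. Put
\[
\eta=n^{-1/2},\qquad \rho_s=\min\big\{n^{-1/4},\,\max(\eta,\ s\log d/n)\big\},
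\]
and define $\rho_m$ in the same way. Note that $\rho_s^2\le\eta\le\rho_m\le\rho_s$ when $m\le s$. Finally, let
\begin{equation}\label{band}
h_0=(\eta/\rho_s)^{\frac1{2K-1}},\qquad h_1=(\eta/\rho_s)^{\frac1{2K-2}},\qquad h_2=(\eta/\rho_m)^{\frac1{2K-1}}.
\end{equation}
When $s\log d\le n^{3/4}$, the rates \eqref{rateE} and \eqref{rateT} have the orders $\rho_sh_0$ and $\rho_sh_1+\rho_mh_2$.

\subsection{Regression models}

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Continuous response.} The effects are scalars, and $y$ equals $\psi_t(x)$ plus independent centered Gaussian noise of variance at most $L^2$.
\item \textbf{Categorical response.} There are $K\ge2$ categories. The effects lie in $\R^K$, and their last coordinate, the pivot, is zero. The response is coded as an indicator vector $y\in\{e_1,\dots,e_K\}$, and
\[
\E(y\mid x,t)=\sigma(\psi_t(x)),\qquad \sigma_k(\psi)=e^{\psi_k}\Big/\sum_{l=1}^Ke^{\psi_l}.
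\]
We keep the intercept $\alpha$, which centering does not remove in this model.
\item \textbf{Time-to-event response.} The effects are scalars and $\alpha=0$. The failure time has cumulative hazard $A_0(\cdot)e^{\psi_t(x)}$, where $A_0$ is continuous and unknown.
\end{enumerate}
Until Section~\ref{sec:cox} the response is categorical. For $0\le m\le s\le d-1$, let $\cC(s,m)$ be the set of parameters that satisfy \eqref{bounded}, the hierarchy $\gamma_{jk}\ne0\Rightarrow\beta_{jk}\ne0$ for all $j,k$, and
\[
\#\{j\ge2:\beta_j\ne0\}\le s,\qquad \#\{j\ge2:\gamma_j\ne0\}\le m.
\]
The estimation limit $\cE(s,m)$ is the infimum of all $r$ for which some estimator has $\PP(|\hat\gamma_1-\gamma_1|>r)\le\epsilon$ throughout $\cC(s,m)$. The detection limit $\cT(s,m)$ is the infimum of all $r$ for which some test of $\gamma_1=0$ against $|\gamma_1|\ge r$ has both error probabilities at most $\epsilon$ throughout $\cC(s,m)$.

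Since $1/\sigma_k(\psi)\le Ke^{2|\psi|}$, the reciprocal category probabilities have bounded moments of each fixed order, uniformly in $d$. We use this repeatedly.

In the next lemma the pivot coordinate is dropped. Let
\begin{gather*}
\Psi(\psi)=\log\Big(1+\sum_{k<K}e^{\psi_k}\Big),\\
\Lambda(a,\Theta)=\E\Psi(a+\Theta^\top x),\qquad H(a,\Theta)=\E\nabla^2\Psi(a+\Theta^\top x).
\end{gather*}

\begin{lemma}\label{lem:moment}
In an arm with parameter $(a,\Theta)$ we have $\nabla\Lambda(a,\Theta)=(\E y,\E xy^\top)$ and $\E xy^\top=\Theta H(a,\Theta)$. On the ball \eqref{bounded}, $\Lambda$ is $c$-strongly convex and $cI\preceq H\preceq I$.
\end{lemma}

\begin{proof}
The identities follow from differentiation and Gaussian integration by parts. Let $p=\sigma(\psi)$ and $p_*=\min_kp_k$. For $v\in\R^{K-1}$, with $v_K=0$,
\[
p_*^2|v|^2\le v^\top\nabla^2\Psi(\psi)v=\tfrac12\sum_{k,l}p_kp_l(v_k-v_l)^2\le|v|^2.
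\]
If $v$ is an affine function of $x$, then $\E|v|^4\le3(\E|v|^2)^2$. H\"older's inequality gives
\[
\E|v|^2\le(\E p_*^2|v|^2)^{1/2}(\E|v|^4)^{1/4}(\E p_*^{-4})^{1/4},
\]
so $\E p_*^2|v|^2\ge c\,\E|v|^2$. This proves strong convexity, and constant $v$ gives the bounds on $H$.
\end{proof}

The second lemma describes the distortion caused by omitted genes.

\begin{lemma}\label{lem:expand}
Let $\psi\in\R^K$, $p=\sigma(\psi)$ and $D\sim N(\mu,V)$ with $|V|\lesssim1$. Put
\[
\ell=\mu+\tfrac12\diag V-Vp,
\]
where $\diag V$ is the vector of diagonal entries. Then, uniformly in $\psi$,
\[
\E\sigma_k(\psi+D)/p_k=1+\ell_k-p^\top\ell+O\big((|\mu|+|V|)^2e^{C|\mu|}\big).
\]
\end{lemma}

\begin{proof}
The function $\sigma_k(\psi+D)/p_k=e^{D_k}/\sum_lp_le^{D_l}$ and its derivatives in $D$ up to order four are bounded by $Ce^{2|D|}$. With $\bar D=p^\top D$, its Taylor polynomial of degree two is
\[
1+(D_k-\bar D)+\tfrac12(D_k-\bar D)^2-\tfrac12\sum_lp_l(D_l-\bar D)^2.
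\]
This has mean $1+\ell_k-p^\top\ell+O(|\mu|^2)$. The cubic term has mean $O(|\mu|^3+|\mu||V|)$. The remainder is at most $C|D|^4e^{2|D|}$, which has mean $O((|\mu|^4+|V|^2)e^{2|\mu|})$.
\end{proof}

\subsection{Bias correction algorithm}

To first order, then, omitted genes add a constant and the term $-Vp(x)$ to the linear predictor. To estimate the slope in $x_1$, we average residuals against a function that is nearly orthogonal to $p(x)$. Given a fitted linear predictor $\psi$, we call $\omega$ a \emph{weight} if it is a function of $(x_1,\psi(x))$ and
\[
\E\omega=0,\qquad \E\omega x=e_1.
\]
Trading imbalance against variance in this way is in the spirit of approximate residual balancing \citep{athey}.

Split each arm into four folds of size $\lfloor n/4\rfloor$. Let $\ave_{t,i}$ denote the average over fold $i$ of arm $t$, and let $\hat M_{t,i}=\ave_{t,i}(xy^\top)$. Steps 1--3 drop the pivot coordinate. Step 4 restores it, padding the fitted coefficients and $\hat V_t$ with zeros. Expectations of fitted functions are taken over a new $x$.

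\begin{algo}\label{alg}
Let $\lambda=C_0\sqrt{\log d/n}$, where $C_0$ is a large constant.
\begin{enumerate}
\item \emph{Screen.} Let $\hat S$ consist of gene 1 and of every gene whose row in $\hat M_{+,1}$ or $\hat M_{-,1}$ has norm above $2\lambda$. Let $I_{\hat S}$ be the projection onto these coordinates. Let $P$ be the orthogonal projection onto the span of $e_1$ and the columns of $I_{\hat S}\hat M_{\pm,1}$, and put $P_1=I_{\hat S}-P$.
\item \emph{Fit.} Let $(\tilde a_t,\tilde\Theta_t)$ minimize
\[
\Lambda(a,\Theta)-\langle a,\ave_{t,2}\,y\rangle-\langle\Theta,P\hat M_{t,2}\rangle
\]
over the ball \eqref{bounded}, subject to $P\Theta=\Theta$. Let $\tilde b_t$ be the first row of $\tilde\Theta_t$.
\item \emph{Estimate the remaining variance of the selected genes.} With $\tilde H_t=H(\tilde a_t,\tilde\Theta_t)$, put
\[
\hat V_t=\tilde H_t^{-1}\hat M_{t,2}^\top P_1\hat M_{t,3}\tilde H_t^{-1}.
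\]
\item \emph{Correct.} Let $\tilde p_t(x)=\sigma(\tilde a_t+\tilde\Theta_t^\top x)$, and let the residual $R$ have coordinates $R_k=y_k/\tilde p_{t,k}(x)-y_K/\tilde p_{t,K}(x)$. Choose a weight $\omega_t$ for this fit without using fold~4, and return
\[
\hat b_t=\tilde b_t+\ave_{t,4}(\omega_tR)+\hat V_t\,\E(\omega_t\tilde p_t),\qquad \hat\gamma_1=\tfrac12(\hat b_+-\hat b_-).
\]
\end{enumerate}
In the \emph{pooled} version, the first row $\tilde b_+$ of $\tilde\Theta_+$ is replaced by $\tilde b_-$ just before Step 4.
\end{algo}

\begin{lemma}\label{lem:alg}
Suppose that $s\log d\le n^{3/4}$, and let $W_t=\sum_{j\notin\hat S}\theta_{t,j}\theta_{t,j}^\top$. For every parameter in $\cC(s,m)$, with probability at least $1-\epsilon$, both arms satisfy
\begin{gather}
|\tilde b_t-b_t|\le C_1\rho_s,\qquad |W_t|\lesssim\rho_s,\qquad |W_+-W_-|\lesssim\rho_m,\label{pilot}\\
\big|\hat b_t-b_t+W_t\,\E(\omega_t\tilde p_t)\big|\lesssim\eta\|\omega_t\|_4.\label{decomp}
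\end{gather}
Here $C_1$ is a constant and \eqref{pilot} refers to the fit of Step 2. If $|\gamma_1|\le2C_1\rho_s$, the same statement holds for the pooled version.
\end{lemma}

\begin{proof}
We omit the arm index where possible, and write $H=H(a,\Theta)$ and $M=\Theta H$. The proof uses a fixed number of probability bounds. Their constants are chosen so that the failure probabilities sum to at most $\epsilon$.

\emph{Step 1.} The variables $x_jy_k$ are sub-Gaussian, so by a union bound every row of $\hat M_{\pm,1}-M_\pm$ has norm at most $\lambda$. By the hierarchy, at most $s$ genes other than gene 1 have a nonzero row in either arm. Hence $|\hat S|\le s+1$. Outside $\hat S$ the rows of $M$ have norm at most $3\lambda$, so those of $\Theta=MH^{-1}$ are $O(\lambda)$. At most $s$ of them are nonzero, and at most $m$ differ between the arms. This gives the two bounds on $W_\pm$.

The matrix $I-P$ annihilates $e_1$ and $I_{\hat S}\hat M_1$, so $|(I-P)M|^2\le9s\lambda^2$. Consequently
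\begin{equation}\label{V}
V:=\Theta^\top(I-P)\Theta=\Theta^\top P_1\Theta+W\quad\text{satisfies}\quad|V|\lesssim\rho_s.
\end{equation}

\emph{Step 2.} The vector $\Theta^\top(I-P)x$ is $N(0,V)$ and independent of $Px$. A second-order Taylor expansion shows that replacing $\Theta$ by $P\Theta$ changes $\E\nabla\Psi$ and $H$ by $O(|V|)$. So $\nabla\Lambda(a,P\Theta)=(\E y,PM)+O(\rho_s)$. Since $P$ has rank at most $2K-1$, Chebyshev's inequality shows that $(\ave_2y,P\hat M_2)$ is within $O(\eta)$ of $(\E y,PM)$. The point $(a,P\Theta)$ is feasible, so strong convexity gives
\begin{equation}\label{fit}
|\tilde a-a|+|\tilde\Theta-P\Theta|\lesssim\rho_s.
\end{equation}
It follows that $|\tilde H-H|\lesssim\rho_s$. The first row of $P\Theta$ is $b$, which completes \eqref{pilot}.

\emph{Step 3.} Given fold 1, the matrices $\hat M_2$ and $\hat M_3$ are independent, and each of their columns has covariance at most $CI/n$. The projection $P_1$ has rank at most $s\lesssim n$. So every entry of $\hat M_2^\top P_1\hat M_3$ has variance $O(1/n+s/n^2)=O(\eta^2)$. Its mean is $H\Theta^\top P_1\Theta H=O(\rho_s)$. Therefore
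\begin{equation}\label{Vhat}
|\hat V-\Theta^\top P_1\Theta|\lesssim\eta+\rho_s^2\lesssim\eta.
\end{equation}

\emph{Step 4.} Condition on the first three folds. Given $Px$, the true linear predictor minus the fitted one is $N(\mu(x),V)$, where
\[
\mu(x)=a-\tilde a+(P\Theta-\tilde\Theta)^\top x.
\]
The pivot coordinate of $\mu$ and the pivot row of $V$ vanish. By Lemma~\ref{lem:expand}, \eqref{V} and \eqref{fit},
\[
\E(R\mid Px)=\mu(x)+\tfrac12\diag V-V\tilde p(x)+r(x),\qquad\|r\|_2\lesssim\rho_s^2\le\eta.
\]
The weight is a function of $Px$. Its two defining properties give
\[
\E\omega R=b-\tilde b-V\E(\omega\tilde p)+O(\eta\|\omega\|_2).
\]
Also $\E\omega^2|R|^2\lesssim\|\omega\|_4^2$ and $|\E\omega\tilde p|\le\|\omega\|_4$. Chebyshev's inequality, \eqref{V} and \eqref{Vhat} now give \eqref{decomp}. If $|\gamma_1|\le2C_1\rho_s$, pooling preserves \eqref{fit} and the relation $P\tilde\Theta=\tilde\Theta$, so Step 4 applies unchanged.
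\end{proof}

\subsection{Choosing the weights}

By \eqref{decomp}, a good weight has a small imbalance $\E\omega\tilde p$ and a small norm. The next lemma gives the three trade-offs that we need.

\begin{lemma}\label{lem:weights}
Let $\psi(x)=a+\Theta^\top x$ have coefficients of norm at most $2L$, and let $p=\sigma(\psi)$. Let $b\in\R^K$ be the first row of $\Theta$, and let $\Delta=\min_{k\ne l}|b_k-b_l|$.
\begin{enumerate}[label=(\alph*)]
\item For $0<h\le1$ there is a weight with $|\E\omega p|\lesssim h$ and $\|\omega\|_4\lesssim h^{-(2K-2)}$. If $\Delta\le h$, the second bound improves to $h^{-(2K-4)}$.
\item If $\Delta>0$, there is a weight with $\E\omega p=0$ and $\|\omega\|_4\lesssim\Delta^{-(2K-2)}$.
\item If $\Delta>0$, there is a weight with $|\E\omega p|\lesssim\Delta$ and $\|\omega\|_4\lesssim\Delta^{-(2K-3)}$, for which $\E\omega p$ depends on $\psi$ only through $b$.
\end{enumerate}
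\end{lemma}

\begin{proof}
Fix a category $i$. Put $u_k=b_k-b_i$, $\pi=\sigma(\psi-bx_1)$ and $Z=\sum_k\pi_ke^{u_kx_1}$. Then $\pi$ does not depend on $x_1$, and $Zp_k=\pi_ke^{u_kx_1}$. Let $\E_1$ denote integration over $x_1$ alone. A function of $(x_1,\psi)$ with $\E_1\omega=0$ and $\E_1\omega x_1=1$ is a weight.

The Hermite polynomials satisfy $\E\,\mathrm{He}_j(x_1)e^{ux_1}=u^je^{u^2/2}$. For a polynomial $q(u)=\sum_{j<2K}c_ju^j$, put
\[
\varphi_q=Z\sum_jc_j\mathrm{He}_j(x_1),\qquad Q(u)=q(u)e^{u^2/2}.
\]
Then $\|\varphi_q\|_8\lesssim\max_j|c_j|$, and
\begin{equation}\label{herm}
\begin{gathered}
\E_1\varphi_qp_k=\pi_kQ(u_k),\qquad \E_1\varphi_q=\sum_k\pi_kQ(u_k),\\
\E_1\varphi_qx_1=\sum_k\pi_kQ'(u_k).
\end{gathered}
\end{equation}

(a) Take $i$ from a pair that attains $\Delta$, and let $A=8K+1$. One of the $K$ intervals $(A^jh,A^{j+1}h]$, $0\le j<K$, contains none of the numbers $|u_k|$. For that $j$, call $k$ \emph{near} if $|u_k|\le A^jh$ and \emph{far} otherwise. Let
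\[
q(u)=u\prod_{l\text{ far}}(1-u/u_l)^2.
\]
For far $k$ we have $Q(u_k)=Q'(u_k)=0$. For near $k$ we have $|Q(u_k)|\lesssim|u_k|\lesssim h$ and
\[
q'(u_k)=\Big(1-2\sum_{l\text{ far}}\frac{u_k}{u_l-u_k}\Big)\prod_{l\text{ far}}\Big(1-\frac{u_k}{u_l}\Big)^2\ge\frac34\cdot\frac34.
\]
Since $u_kq(u_k)\ge0$, this implies $Q'(u_k)\ge1/2$. Hence
\[
N:=\E_1\varphi_qx_1\ge\frac12\sum_{k\text{ near}}\pi_k\ge\frac{\pi_i}2,
\]
and $\omega=(\varphi_q-\E_1\varphi_q)/N$ is a weight. By \eqref{herm},
\[
|\E_1\omega p_k|\le\frac2N\sum_{l\text{ near}}\pi_l|Q(u_l)|\lesssim h.
\]
The $u_l$ are bounded and $\|1/\pi_i\|_8\lesssim1$, so $\|\omega\|_4\lesssim\prod_{l\text{ far}}|u_l|^{-2}$. Each far $|u_l|$ exceeds $h$. There are at most $K-1$ far categories, and at most $K-2$ if $\Delta\le h$.

(b) Use the same formulas with every $k\ne i$ declared far. Then $Q(u_k)=0$ for all $k$, and $N=\pi_i$.

(c) Take $i=K$, so that $u_k=b_k$, and put
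\[
q_k(u)=e^{-b_k^2/2}\prod_{l\ne k}\Big(\frac{u-b_l}{b_k-b_l}\Big)^2,\qquad
\zeta_k=b_k+\sum_{l\ne k}\frac2{b_k-b_l}.
\]
By \eqref{herm}, the function $\omega^{(k)}=\varphi_{q_k}/\pi_k$ satisfies
\[
\E_1\omega^{(k)}p=e_k,\quad \E_1\omega^{(k)}=1,\quad \E_1\omega^{(k)}x_1=\zeta_k,\quad \|\omega^{(k)}\|_4\lesssim\Delta^{-(2K-2)}.
\]
Let $J$ be the set of categories whose slopes lie above a fixed gap of length $\Delta$. Terms within $J$ cancel, so
\[
\sum_{k\in J}(\zeta_k-b_k)=\sum_{k\in J,\,l\notin J}\frac2{b_k-b_l}\ge\frac2\Delta.
\]
The corresponding sum over the complement of $J$ is negative. Hence the average of $\zeta$ on $J$ exceeds its average off $J$ by at least $2/(K\Delta)$. If $\zeta_k$ is largest and $\zeta_l$ is smallest, then $\omega=(\omega^{(k)}-\omega^{(l)})/(\zeta_k-\zeta_l)$ is a weight with the stated norm, and $\E\omega p=(e_k-e_l)/(\zeta_k-\zeta_l)$.
\end{proof}

\begin{remark}
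Part (c) is the reason that testing can be easier than estimation. Under $\gamma_1=0$ the arms share the slope $b$. They can then be given exactly the same imbalance, whatever their intercepts, so the bias from purely prognostic genes cancels.
\end{remark}

\section{Asymptotic properties}\label{sec:asym}

\subsection{Upper bounds for a categorical response}

\begin{theorem}\label{thm:upper}
If $0\le m\le s$ and $s\log d\le n^{3/4}$, then
\[
\cE(s,m)\lesssim\rho_sh_0,\qquad\cT(s,m)\lesssim\rho_sh_1+\rho_mh_2.
\]
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:alg}. For estimation, use Lemma~\ref{lem:weights}(a) with $h=h_0$ in each arm. Then
\[
|\hat\gamma_1-\gamma_1|\lesssim\rho_sh_0+\eta h_0^{-(2K-2)}=2\rho_sh_0.
\]

For testing, run the pooled version, and let $\Delta$ be the smallest gap of the common fitted slope. Suppose first that $|\gamma_1|\le2C_1\rho_s$. By \eqref{decomp},
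\[
|\hat\gamma_1-\gamma_1|\lesssim\big|W_+\E(\omega_+\tilde p_+)-W_-\E(\omega_-\tilde p_-)\big|+\eta\big(\|\omega_+\|_4+\|\omega_-\|_4\big).
\]
By \eqref{band} we have $h_1\le h_2\le1$, $\eta h_1^{-(2K-3)}=\rho_sh_1$ and $\eta h_2^{-(2K-2)}=\rho_mh_2$. Choose both weights from Lemma~\ref{lem:weights} as follows.
\begin{itemize}
\item If $\Delta\le h_1$, use (a) with $h=h_1$. The error is $O(\rho_sh_1+\eta h_1^{-(2K-4)})$.
\item If $h_1<\Delta\le h_2$, use (c). The two imbalances coincide, so only $W_+-W_-$ matters. The error is $O(\rho_mh_2+\eta h_1^{-(2K-3)})$.
\item If $\Delta>h_2$, use (b). The error is $O(\eta h_2^{-(2K-2)})$.
\end{itemize}
In each case $|\hat\gamma_1-\gamma_1|\le r:=C_2(\rho_sh_1+\rho_mh_2)$ for a constant $C_2$.

Reject $\gamma_1=0$ if $|\hat\gamma_1|>r$, or if the slopes from Step 2 satisfy $|\tilde b_+-\tilde b_-|>2C_1\rho_s$. If $\gamma_1=0$, neither happens. If $2r<|\gamma_1|\le2C_1\rho_s$, the first happens. If $|\gamma_1|>2C_1\rho_s$, the second happens by \eqref{pilot}. Thus $\cT(s,m)\le2r$.
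\end{proof}

\subsection{Lower bounds for a categorical response}

We compare a trial in which only gene 1 matters with a trial that also has many weak genes in unknown positions. Let $1\le s_*\le d-1$ and $0\le v\le1$. For a set $S\subset\{2,\dots,d\}$ of size $s_*$, put $g_S=s_*^{-1/2}\sum_{j\in S}x_j$. Let $\PP_0$ and $\PP_S$ be the laws of the whole trial under the linear predictors
\begin{equation}\label{pair}
\psi_t^0=a_t^0+b_t^0x_1\qquad\text{and}\qquad\psi_t^S=a_t+b_tx_1+\sqrt v\,\xi_tg_S.
\end{equation}
All vectors here are bounded by a constant that depends only on $K$. Put
\[
p_t^0=\sigma(\psi_t^0),\qquad\bar p_t=\E\{\sigma(\psi_t^S)\mid x_1\},\qquad\chi_t^2=\E\sum_k\frac{(\bar p_{t,k}-p^0_{t,k})^2}{p^0_{t,k}}.
\]
Subtracting the last coordinate of a linear predictor from all its coordinates does not change the law. We therefore specify the vectors in \eqref{pair} without a pivot and leave this subtraction implicit.

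\begin{lemma}\label{lem:hide}
There is a constant $c_0>0$ with the following property. Suppose that
\[
\chi_\pm^2\le c_0/n,\qquad v\le c_0s_*\log(1+d/s_*^2)/n,
\]
that all parameters in \eqref{pair} belong to $\cC(s,m)$, and that the two values of $\gamma_1$ are at distance $\delta$. Then $\cE(s,m)\ge\delta/2$. If $\gamma_1=0$ under $\PP_0$, then also $\cT(s,m)\ge\delta$.
\end{lemma}

\begin{proof}
Let $\bar\PP$ be the average of $\PP_S$ over $S$, and let $S,S'$ be independent and uniform. The correlation of $g_S$ and $g_{S'}$ is $\varrho=|S\cap S'|/s_*\in[0,1]$. For a square-integrable $f$, the Hermite expansion gives
\[
\E f(g_S)f(g_{S'})\le(\E f)^2+\varrho\operatorname{Var}f.
\]
Given $x_1$, the function $\sigma_k(\psi_t^S)$ is $C\sqrt v$-Lipschitz in $g_S$, so its variance is $O(v)$. Thus
\[
\E\sum_k\sigma_k(\psi_t^S)\sigma_k(\psi_t^{S'})/p^0_{t,k}\le1+\chi_t^2+Cv\varrho.
\]
For $u\ge0$ we have $\E e^{u|S\cap S'|}\le\exp\{s_*^2(e^u-1)/(d-1)\}$, because a hypergeometric moment generating function is bounded by the corresponding binomial one \citep[Theorem~4]{hoeffding}. Multiplying over the $2n$ patients, we obtain, when $2Cc_0\le1$,
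\begin{align*}
\E_0\Big(\frac{d\bar\PP}{d\PP_0}\Big)^2
&\le e^{2c_0}\,\E e^{2Cnv|S\cap S'|/s_*}\\
&\le\exp\Big[2c_0+\frac{s_*^2}{d-1}\Big\{\Big(1+\frac d{s_*^2}\Big)^{2Cc_0}-1\Big\}\Big]\le e^{2c_0+4Cc_0}.
\end{align*}
For small $c_0$, the total variation distance between $\bar\PP$ and $\PP_0$ is below $1-2\epsilon$. No test between them then has both errors at most $\epsilon$. An estimator with accuracy better than $\delta/2$ would provide such a test.
\end{proof}

It remains to make $\chi_t$ small while changing the slope. In the first construction, the hidden genes shrink the slope of one arm by the factor $1-v$ and leave almost no other trace.

\begin{lemma}\label{lem:hermite}
There is $v_0>0$, depending only on $K$, with the following property. For $0<v\le v_0$ there are a probability vector $\pi$ and a vector $z\in\R^K$, with $\pi_k\ge c$, $|z|\le C$ and $|z_k-z_l|\ge c$ for $k\ne l$, such that for $v\le h\le1$ the pair
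\begin{equation}\label{hpair}
\begin{aligned}
\psi^0&=\log\pi+\tfrac12v(1-v)z^2+(1-v)hzx_1,\\
\psi^S&=\log\pi+z(hx_1+\sqrt v\,g_S)
\end{aligned}
\end{equation}
has $\chi\lesssim vh^{2K-1}$. These constants depend only on $K$.
\end{lemma}

\begin{proof}
Let $Z(u)=\sum_k\pi_ke^{z_ku}$ and $F(u)=\E\{1/Z(u+\sqrt v\,g)\}$, where $g\sim N(0,1)$. We choose $(\pi,z)$ so that
\begin{equation}\label{match}
-(\log F)^{(j)}(0)=1\{j=2\},\qquad 1\le j\le2K-1.
\end{equation}
At $v=0$ the left sides are the cumulants of $\sum_k\pi_k\delta_{z_k}$. The $K$-point Gauss--Hermite rule has positive weights and distinct nodes, and its first $2K-1$ moments are those of $N(0,1)$ \citep[Section~3.4]{szego}. So it solves \eqref{match} at $v=0$.

There are $2K-1$ free parameters in $(\pi,z)$. A tangent vector $(\dot\pi,\dot z)$ that leaves the cumulants, and hence the moments, unchanged to first order satisfies
\[
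\sum_k\{\dot\pi_kq(z_k)+\pi_k\dot z_kq'(z_k)\}=0\quad\text{whenever }\deg q\le2K-1.
\]
The $2K$ values $q(z_k),q'(z_k)$ can be prescribed freely, so this tangent vector is zero. The left sides of \eqref{match} are smooth in $(\pi,z,\sqrt v)$. The implicit function theorem therefore gives solutions near the Gauss--Hermite rule for all $v\le v_0$.

Write $\log F(u)=\log F(0)-u^2/2+r(u)$. Since $|(1/Z)^{(j)}|\le C/Z$ for $j\le2K$, we have $|F^{(j)}|\le CF$. Thus $r^{(2K)}$ is bounded on $\R$, and \eqref{match} gives $|r'(u)|\le C|u|^{2K-1}$ for all $u$. With $u=hx_1$, a Gaussian change of variables gives
\[
\bar p_k=\E\frac{\pi_ke^{z_k(u+\sqrt vg)}}{Z(u+\sqrt v\,g)}=\pi_ke^{z_ku+vz_k^2/2}F(u+vz_k).
\]
After removing factors common to all $k$, this reads $\bar p=\sigma(\psi^0+D)$, where $D_k=r(u+vz_k)-r(u)$. Because $v\le h$,
\[
|\bar p-p^0|\le|D|\lesssim vh^{2K-1}(1+|x_1|)^{2K-1}.
\]
The bound $1/p_k^0\le Ce^{C|x_1|}$ completes the proof.
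\end{proof}

In the second construction the hidden genes are purely prognostic. To first order, they distort one arm exactly twice as much as the other.

\begin{lemma}\label{lem:laguerre}
There are distinct positive numbers $z_1,\dots,z_K$ and positive probability vectors $\pi_\pm$, depending only on $K$, with the following property. Put $\xi_k=-1/z_k$, $c_-=1$ and $c_+=2$. For $0<v,h\le1$, the pairs
\begin{equation}\label{lpair}
\begin{aligned}
\psi_t^0&=\log\pi_t+hzx_1,\\
\psi_t^S&=\psi_t^0+\frac{v}{c_t}\xi(hx_1-1)-\frac v2\xi^2+\sqrt v\,\xi g_S
\end{aligned}
\end{equation}
have $\chi_t\lesssim vh^{2K-2}+v^2$ for $t=\pm1$.
\end{lemma}

\begin{proof}
Let $w$ be the Laguerre polynomial of degree $K$. Its zeros $z_1,\dots,z_K$ are simple and positive, and $uw''+(1-u)w'+Kw=0$ \citep[Sections~3.3 and~5.1]{szego}. Hence $w''(z_k)/w'(z_k)=1+\xi_k$. If $\deg q\le2K-2$, the residues of $q/w^2$ sum to zero, which means that
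\[
\sum_k\frac{q'(z_k)-(1+\xi_k)q(z_k)}{w'(z_k)^2}=0.
\]
Take $\pi_{-,k}\propto1/w'(z_k)^2$ and $\pi_{+,k}\propto z_k/w'(z_k)^2$. Applying the identity to $q(u)$ and to $uq(u)$ gives
\[
\sum_k\pi_{t,k}\{q'(z_k)-(1+c_t\xi_k)q(z_k)\}=0,\qquad\deg q\le2K-3.
\]
For $q(u)=u^j$, the left side is the $j$th derivative at $u=0$ of
\[
\sum_k\pi_{t,k}(u-1-c_t\xi_k)e^{z_ku}.
\]
This function therefore has a zero of order at least $2K-2$. Dividing it by $\sum_k\pi_{t,k}e^{z_ku}$ yields
\[
\xi^\top\sigma(\log\pi_t+zu)=(u-1)/c_t+O(|u|^{2K-2}).
\]
The bound holds for all real $u$, because the left side is bounded and $2K-2\ge2$.

Now apply Lemma~\ref{lem:expand} given $x_1$, with $p=p_t^0$ and $D=\psi_t^S-\psi_t^0$. Here $V=v\xi\xi^\top$ and $|\mu|\lesssim v(1+|x_1|)$, while
\[
\ell=v\xi\big\{(hx_1-1)/c_t-\xi^\top p_t^0\big\}=O\big(vh^{2K-2}|x_1|^{2K-2}\big).
\]
So $\|\bar p_{t,k}/p^0_{t,k}-1\|_2\lesssim vh^{2K-2}+v^2$ for every $k$, which proves the claim.
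\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, and let $L$ exceed a constant that depends only on $K$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le m\le s\le d^\kappa$, then
\[
\cE(s,m)\gtrsim\rho_sh_0,\qquad\cT(s,m)\gtrsim\rho_sh_1+\rho_mh_2.
\]
If also $s\log d\le n^{3/4}$, then $\cE(s,m)$ and $\cT(s,m)$ have exactly the orders \eqref{rateE} and \eqref{rateT}.
\item Let $d\ge n^2$. Then $\cE(s,m)\gtrsim n^{-1/(2K)}$ if $s\ge n$, and $\cT(s,m)\gtrsim n^{-1/(2K)}$ if $s\ge m\ge n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:hide} to four pairs of trials. In each, $c$ is a small constant, and the assumption on $L$ ensures \eqref{bounded}.

\emph{The parametric term.} Take $v=0$, $s_*=1$, $\psi_t^0=zx_1$ and $\psi_t^S=(1+tc\eta)zx_1$, where $z=(1,\dots,K)^\top$. Then $\chi_t\lesssim c\eta$, so both limits are at least of order $\eta$. This proves the terms of (a) in which $\rho_s$ or $\rho_m$ equals $\eta$. If instead $\rho_s>\eta$, then $s\ge1$ and
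\begin{equation}\label{room}
\rho_s\le\frac{s\log d}n\le\frac{s\log(1+d/s^2)}{(1-2\kappa)n}.
\end{equation}
The same holds with $m$ in place of $s$.

For the next two pairs, suppose that $\rho$ satisfies
\begin{equation}\label{rho}
\eta\le\rho\le n^{-1/(4K)},\qquad\rho\lesssim s_*\log(1+d/s_*^2)/n.
\end{equation}
Set $v=c\rho$ and $h=(\eta/\rho)^{1/(2K-1)}$. Then $v\le h\le1$, and the pair \eqref{hpair} has $\chi\lesssim c\eta$. So the numerical conditions of Lemma~\ref{lem:hide} hold.

\emph{Estimation with hidden prognostic genes.} Use \eqref{hpair} in arm $+$. In arm $-$, take $\psi_-^S=\log\pi+\sqrt v\,zg_S$. Then $\bar p_-$ is constant, and $\psi_-^0=\log\bar p_-$ gives $\chi_-=0$. The hidden genes act equally in both arms, and $\beta_1=\gamma_1$ under both laws. So all parameters lie in $\cC(s_*,0)$. The two values of $\gamma_1$ are $hz/2$ and $(1-v)hz/2$. Hence $\cE(s,m)\gtrsim\rho h$ whenever $s\ge s_*$.

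\emph{Testing with hidden predictive genes.} Use \eqref{hpair} in arm $+$, and use its $\psi^0$ in arm $-$ under both laws. Under $\PP_0$ we have $\gamma_1=0$. Under $\PP_S$ we have $\gamma_1=vhz/2$, $\beta_1=(2-v)hz/2$, and $\beta_j=\gamma_j$ for $j\in S$. So all parameters lie in $\cC(s_*,s_*)$, and $\cT(s,m)\gtrsim\rho h$ whenever $m\ge s_*$.

By \eqref{room}, the choices $(s_*,\rho)=(s,\rho_s)$ and $(m,\rho_m)$ satisfy \eqref{rho}. They give the terms $\rho_sh_0$ and $\rho_mh_2$ of (a). When $d\ge n^2$, the choice $(s_*,\rho)=(n,n^{-1/(4K)})$ satisfies \eqref{rho} and has $h=\rho$. This proves (b).

\emph{Testing with hidden prognostic genes.} Use \eqref{lpair} with $s_*=s$, $v=c\rho_s$ and $h=h_1$. Since $\rho_s^2\le\eta$, we have $\chi_t\lesssim c\eta$, and \eqref{room} gives the condition on $v$. Under $\PP_0$ we have $\gamma_1=0$. Under $\PP_S$ the hidden genes have no predictive effect, and
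\[
\gamma_1=-\tfrac14vh\xi,\qquad\beta_1=h\big(z+\tfrac34v\xi\big).
\]
The coordinates of $\beta_1$ are distinct, because $\xi_k$ increases with $z_k$. So the hierarchy holds after the pivot is subtracted, and all parameters lie in $\cC(s,0)$. Hence $\cT(s,m)\gtrsim\rho_sh_1$.

The last claim of (a) now follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
A selection method defines a test, which rejects when gene 1 is declared predictive. The bounds on $\cT$ therefore apply to the method of \citet{ma} with any tuning rule, and to any other penalty. For $s\le d^\kappa$ and $n\to\infty$, the two theorems show that a uniform root-$n$ rate is possible if and only if $s\log d=O(\sqrt n)$, for testing as well as estimation. They do not contradict the conjecture of \citet{ma} for fixed $d$.
\end{remark}

\subsection{Continuous and time-to-event responses}\label{sec:cox}

Omitted genes also distort a Cox model. There, however, the distortion changes over time, and the change reveals its size.

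\begin{theorem}\label{thm:cox}
Assume \eqref{bounded}, with no sparsity and any $d$. Let the response be continuous or time-to-event. In the latter case, assume that there are known times $T_1<T_2$ such that no patient is censored by $T_2$ and
\[
A_0(T_1)\ge1/L,\qquad A_0(T_2)-A_0(T_1)\ge1/L,\qquad A_0(T_2)\le L.
\]
Then some estimator satisfies $\E(\hat\gamma_1-\gamma_1)^2\le C/n$, where $C$ depends only on $L$.
\end{theorem}

\begin{proof}
It suffices to estimate the slope $b$ in one arm. For a continuous response, $x_1y$ has mean $b$ and bounded variance, so its sample average works.

For the Cox model, let $w=|\Theta|^2$ and $g\sim N(0,1)$, and put
\[
G_w(a)=\E\big\{1-\exp(-e^{a+\sqrt wg})\big\},\qquad f_w=G_w',\qquad I(w,p)=f_w(G_w^{-1}(p)).
\]
Let $y_i$ indicate failure by $T_i$, and let $a_i=\log A_0(T_i)+t\tau$. Gaussian integration by parts gives
\begin{equation}\label{four}
p_i:=\E y_i=G_w(a_i),\qquad\mu_i:=\E x_1y_i=b\,I(w,p_i),\qquad i=1,2.
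\end{equation}
By the assumptions, $(b,w,p_1,p_2)$ lies in a compact convex set
\[
\mathcal K=\{|b|\le L,\ 0\le w\le L^2,\ p_1\ge c,\ p_2-p_1\ge c,\ p_2\le1-c\}.
\]
The function $I$ is positive and continuously differentiable. The heat equation $\partial_wG_w=f_w'/2$ gives
\begin{equation}\label{heat}
\partial_w\log I(w,p)=\tfrac12(\log f_w)''\big(G_w^{-1}(p)\big).
\end{equation}

We claim that $(\log f_w)'''<0$. For $w=0$ it equals $-e^a$. For $w>0$ it equals $w^{-3}$ times the third central moment of the density
\[
\phi(u)\propto\exp\{u-e^u-(u-a)^2/(2w)\}.
\]
We find its sign by a classical single-crossing argument \citep[cf.][]{macg}. Let $\bar u$ be the mean of $\phi$, and let $D(u)=\phi(\bar u+u)-\phi(\bar u-u)$. The logarithm of $\phi(\bar u+u)/\phi(\bar u-u)$ is a multiple of $u$ minus $2e^{\bar u}\sinh u$. It vanishes at zero and is strictly concave for $u>0$. Since $\int_0^\infty uD(u)\,du=0$, the function $D$ changes sign exactly once on $(0,\infty)$, from positive to negative, at some $u_0$. The third central moment is then
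\[
\int_0^\infty u(u^2-u_0^2)D(u)\,du<0,
\]
as claimed.

Put $J(w,p)=I(w,p_2)/I(w,p_1)$. By \eqref{heat}, the claim and compactness, $\partial_wJ\le-c$ on $\mathcal K$. Take two points $(b,w,p)$ and $(b^*,w^*,p^*)$ of $\mathcal K$ whose moments $(p_1,p_2,\mu_1,\mu_2)$ differ by at most $\delta$. From $\mu_2=\mu_1J(w,p)$ we obtain
\[
c|\mu_1||w-w^*|\le|\mu_1||J(w,p)-J(w^*,p)|\lesssim\delta.
\]
From $b=\mu_1/I(w,p_1)$ we then obtain $|b-b^*|\lesssim\delta+|\mu_1||w-w^*|\lesssim\delta$.

Choose a point of $\mathcal K$ whose moments are closest to the four sample moments, and let $\hat b$ be its first coordinate. The sample moments have mean squared error $O(1/n)$, and hence so does $\hat b$.
\end{proof}

\section{Discussion}\label{sec:disc}

For a multinomial response and independent Gaussian genes, the hierarchy \eqref{hier} does not protect the search for predictive biomarkers from weak prognostic genes. Their cost is determined up to constants when $s\le d^\kappa$ and $s\log d\le n^{3/4}$, and it grows with the number of categories. The difficult case is a gene whose own prognostic effect is small. If instead its slopes in each arm are separated across categories by a fixed amount, Lemmas~\ref{lem:alg} and~\ref{lem:weights}(b) give the root-$n$ rate throughout that range.

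The results have several restrictions. The constants depend on $K$, and the lower bounds use specially chosen intercepts. The lower bounds extend to any larger model, such as one with an unknown covariate law. The upper bounds need the known Gaussian design, and the choice of weights in Theorem~\ref{thm:upper} uses $s$ and $m$. Theorem~\ref{thm:cox} does not cover censoring before $T_2$. Finally, when $s\log d$ exceeds $n^{3/4}$, the remainder in Lemma~\ref{lem:expand} is no longer negligible. For general $K$ we have only lower bounds in that range, and we leave the exact rates open.

\end{document}
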